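# Thompson Sampling Regret Tail Bounds for Contextual Bandits with Finite-Variance Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution of the regret of Thompson Sampling (TS) in Bayesian contextual bandits. Gouverneur et al. [1] bounded its mean by $\sqrt{\Gamma T\,\mathrm I}$, where $\Gamma$ bounds the lifted information ratio and $\mathrm I$ is the mutual information between the parameter and the history. First, we extend this bound to the whole distribution. The average regret over the worst $\delta$-fraction of outcomes grows like $1/\sqrt\delta$, with $\mathrm I$ replaced by the corresponding average of the information density plus $\log(1/\delta)$. The bound on the mean gives only $1/\delta$. Then, for $K$ actions and $N\ge K$ parameters, we show that this tail average has worst-case order exactly $\min\{T,\sqrt{KT\log(eN/K)/\delta}\}$. Finally, we find the worst-case order of every moment of the regret. With adaptive contexts, the second moment has order $KT(\log(eN/K)+\log\log T)$. The upper bounds use a variance condition in place of sub-Gaussian tails.

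## I. Introduction

In a contextual bandit, an agent repeatedly sees a context, picks an action, and observes the reward of that action only. Its *regret* is what it loses against an oracle that knows the environment. An agent that is deployed once experiences a single realization of the regret, so the probability of a large regret matters as well as the mean.

*Thompson Sampling* (TS) [3] plays each action with its posterior probability of being optimal. Russo and Van Roy [4] analyzed it through the information ratio, and Neu et al. [2] adapted this analysis to contexts with the *lifted information ratio*. Building on them, [1, Theorem 1] shows that the regret $\mathsf{Reg}$ after $T$ rounds satisfies
$$\mathbb E[\mathsf{Reg}]\le\sqrt{\Gamma T\,\mathrm I(\Theta;\hat H^{T+1})}.\tag{1}$$
At confidence $1-\delta$, Markov's inequality gives this bound multiplied by $1/\delta$. To our knowledge, nothing better was available for exact TS with a general prior and reward model.

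A logarithmic dependence on $1/\delta$ is known for other algorithms, such as SquareCB [5], linear TS with inflated variance [6], and Feel-Good TS [7]. The tails attainable by the best policies are studied in [11], [12]. For exact TS, the closest results concern special models. With two actions and two models, Liu and Li [8] showed that the expected regret under a model of small prior mass $p$ has worst-case order $\sqrt{T/p}$. For Gaussian process priors, Takeno and Iwazaki [9] showed that a polynomial dependence on $1/\delta$ is unavoidable, and they bounded the second moment. For priors on arbitrary loss sequences, the regret can be linear with constant probability [10].

In this paper, we strengthen (1) to a sharp bound on the distribution of the regret. The contributions are the following.

- A version of (1) at every confidence level, with a factor $1/\sqrt\delta$, for general parameter spaces and any model with a bounded lifted information ratio (Theorem 1).
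- Tail and second-moment bounds for finite parameter spaces, without the $\log(1/\delta)$ term (Theorem 2).
- Lower bounds for TS that match both bounds up to universal constants (Theorem 3). In particular, with two actions, two parameters and adaptive contexts, the mean regret is $O(\sqrt T)$ while its variance can have order $T\log\log T$.
- Tail bounds for the unstructured, structured and linear problems considered in [1] (Section IV).

## II. Preliminaries

### A. General Notation

Logarithms are natural, $\|Y\|_2=\mathbb E[Y^2]^{1/2}$, and $c,C$ denote positive universal constants. We write $D_{\rm KL}$ for the relative entropy and $h(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$ for the squared Hellinger distance.

**Definition 1.** The *conditional value at risk* [13] of $Y$ at level $\delta\in(0,1]$ is
$$\mathrm{CVaR}_\delta(Y)=\sup\{\mathbb E[ZY]/\delta:\ 0\le Z\le1,\ \mathbb E[Z]=\delta\}.$$

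This is the mean of $Y$ over its largest $\delta$-fraction of outcomes. It is monotone and subadditive in $Y$, non-increasing in $\delta$, and equal to $\mathbb E[Y]$ at $\delta=1$. The definition and the Jensen and Cauchy–Schwarz inequalities give four further properties.

- (P1) $\mathbb P[Y>\mathrm{CVaR}_\delta(Y)]\le\delta$.
- (P2) $\mathrm{CVaR}_\delta(Y)\le x+\mathbb E[(Y-x)_+]/\delta$ for every $x$.
- (P3) $\mathrm{CVaR}_\delta(Y)\le\log(\mathbb E[e^Y]/\delta)$.
- (P4) $\mathrm{CVaR}_\delta(Y)\le\|Y\|_2/\sqrt\delta$, with an extra factor $\sqrt{1-\delta}$ if $\mathbb E[Y]=0$.

By (P1), a bound on $\mathrm{CVaR}_\delta(Y)$ also bounds $Y$ with probability at least $1-\delta$.

### B. Problem Setting: Contextual Bandits

A parameter $\Theta\in\mathcal O$ is drawn from a prior $\mathbb P_\Theta$. In round $t\in[T]$, the agent sees a context $X_t$, plays $\hat A_t\in\mathcal A$, and receives $R_t\sim\nu_{\Theta,X_t,\hat A_t}$. The law $\nu_{\theta,x,a}$ has mean $\mu(\theta,x,a)$ and density $f_{\theta,x,a}$ with respect to a common measure. The history $\hat H^t$ lists the contexts, actions and rewards before round $t$. All spaces are standard Borel, and we fix a measurable rule $\psi^\star(x,\theta)\in\arg\max_a\mu(\theta,x,a)$.

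As in [2], contexts may be *adaptive*: we only require that $X_t$ be independent of $\Theta$ given $\hat H^t$. This includes the i.i.d. contexts of [1].

**Assumption 1 (Finite variance).** For every $(x,a)$, every mixture over $\theta$ of the laws $\nu_{\theta,x,a}$ has variance at most $\sigma^2$.

Rewards in $[0,1]$ satisfy this with $\sigma^2=1/4$. Means in $[0,1]$ with noise of variance at most $\sigma_0^2$ satisfy it with $\sigma^2=1/4+\sigma_0^2$.

*1) The regret.* With $A_t^\star=\psi^\star(X_t,\Theta)$, let
$$\mathsf{Reg}=\sum_{t=1}^T\big(\mu(\Theta,X_t,A^\star_t)-\mu(\Theta,X_t,\hat A_t)\big).$$
Its randomness comes from the parameter, the contexts, the rewards and the algorithm. Its mean is the Bayesian regret in (1).

*2) The Thompson Sampling algorithm.* Let $q_t$ be the posterior of $\Theta$ given $\hat H^t$. TS draws $\hat\Theta_t\sim q_t$ with fresh randomness and plays $\hat A_t=\psi^\star(X_t,\hat\Theta_t)$.

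*3) Notation specific to contextual bandits.* Let $\mathcal F_t$ be the $\sigma$-algebra generated by $(\hat H^t,X_t)$, and $\mathcal G_t$ the one generated by $(\hat H^t,X_t,\Theta)$. We write $\mathbb E_t,\mathbb P_t$ for conditioning on $\mathcal F_t$. Under $\mathbb P_t$, the actions $\hat A_t$ and $A^\star_t$ have the same law $\pi_t$. For a function $u$ on $\mathcal A$, put $\pi_tu=\int u\,d\pi_t$ and $\|u\|_t^2=\pi_t(u^2)$.

The predictive law $\bar\nu_{t,a}=\int\nu_{\theta,X_t,a}\,q_t(d\theta)$ has density $\bar f_{t,a}$ and mean $\bar\mu_t(a)$. Define
$$u_{t,\theta}=\mu(\theta,X_t,\cdot)-\bar\mu_t,\qquad r_t(\theta)=\max_a\mu(\theta,X_t,a)-\pi_t\mu(\theta,X_t,\cdot),$$
$$g_t(\theta)=\int D_{\rm KL}(\nu_{\theta,X_t,a}\|\bar\nu_{t,a})\,\pi_t(da),\qquad h_t(\theta)=\int h(\nu_{\theta,X_t,a},\bar\nu_{t,a})\,\pi_t(da).$$
Let $S=\sum_tr_t(\Theta)$ and $\Delta_t=\mathbb E_t[r_t(\Theta)]=\mathbb E_t[u_{t,\Theta}(A_t^\star)]$. The lifted information ratio is $\Gamma_t=\Delta_t^2/\mathbb E_t[g_t(\Theta)]$. It is a function of $(q_t,X_t)$.

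The *information density* is $\imath=\imath_{T+1}$, where
$$\imath_t=\log\frac{dq_t}{d\mathbb P_\Theta}(\Theta)=\sum_{s<t}\log\frac{f_{\Theta,X_s,\hat A_s}(R_s)}{\bar f_{s,\hat A_s}(R_s)}.$$
The second expression shows that $\mathbb E[\imath_{t+1}-\imath_t\mid\mathcal G_t]=g_t(\Theta)$ and that $e^{-\imath_t}$ is a $\mathcal G_t$-supermartingale starting at $1$. Moreover,
$$\mathrm I:=\mathrm I(\Theta;\hat H^{T+1})=\mathbb E[\imath]=\sum_t\mathbb E[g_t(\Theta)].$$

## III. Main results

Section III-A extends (1) to every confidence level. Section III-B bounds the lifted information ratio under Assumption 1. Section III-C gives matching upper and lower bounds for finite parameter spaces. The lemmata are proved in Appendix A.

### A. Bounding the tail of the TS regret

**Assumption 2 (Bounded lifted information ratio).** The inequality $\Delta_t^2\le\Gamma\,\mathbb E_t[g_t(\Theta)]$ holds with any distribution on $\mathcal O$ in place of $q_t$ and any context in place of $X_t$.

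This is stronger than the bound on the average ratio assumed in [1, Theorem 1]. It is, however, the form in which the ratio is usually bounded. For bounded rewards, it is what [1, Lemmata 1 and 2] establish.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\mathrm I<\infty$, and put $\mathrm I_\delta=\mathrm{CVaR}_\delta(\imath)$. Then, for every $\delta\in(0,1]$,*
$$\mathrm{CVaR}_\delta(\mathsf{Reg})\le\big(8\sqrt\Gamma+18\sigma\big)\sqrt{\frac{T\,\big(\mathrm I_\delta+\log(1/\delta)\big)}{\delta}}.$$

The proof uses two lemmata. The first collects elementary estimates. Its part (i) is a classical comparison of means with the Hellinger distance, of the kind used in [15].

**Lemma 1.** *Under Assumption 1:*

*(i) $\|u_{t,\theta}\|_t^2\le8\sigma^2h_t(\theta)\le4\sigma^2g_t(\theta)$.*

*(ii) $0\le r_t(\theta)\le u_{t,\theta}(\psi^\star(X_t,\theta))+\|u_{t,\theta}\|_t+\Delta_t$.*

*(iii) $0\le\mathsf{Reg}\le4\sigma T$, $\ \mathbb E[\mathsf{Reg}-S]=0$, and $\|\mathsf{Reg}-S\|_2\le2\sigma\sqrt T$.*

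The second restricts the information ratio to an event that the agent cannot observe.

**Lemma 2.** *Under Assumptions 1 and 2, every $B\in\mathcal G_t$ satisfies*
$$\mathbb E_t[\mathbf 1_Br_t(\Theta)]\le(\sqrt\Gamma+4\sigma)\sqrt{\mathbb E_t[\mathbf 1_Bg_t(\Theta)]}+\mathbb P_t[B]\,\Delta_t .$$

*Proof of Theorem 1:* We bound the regret incurred after a level is crossed and then iterate over levels, in the manner of good-$\lambda$ inequalities [14]. Let $U_\delta=\mathrm I_\delta+\log(1/\delta)$, which is non-increasing in $\delta$ and at least $\mathrm I$. Let $\kappa=2\sqrt\Gamma+4\sigma$. We claim that, for $x\ge0$,
$$\mathbb P[S>x]\le\delta\quad\Longrightarrow\quad\mathbb E[(S-x)_+]\le\kappa\sqrt{\delta\,TU_\delta}.\tag{2}$$

Let $\tau$ be the first $t\le T$ with $\sum_{s\le t}r_s(\Theta)>x$, and let $\tau=T+1$ if there is none. Then $B_t=\{\tau\le t\}$ belongs to $\mathcal G_t$ and has probability at most $\delta$. Also, $(S-x)_+\le\sum_t\mathbf 1_{B_t}r_t(\Theta)$. Lemma 2 and Cauchy–Schwarz give
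$$\mathbb E[(S-x)_+]\le(\sqrt\Gamma+4\sigma)\sqrt{T\sum_t\mathbb E[\mathbf 1_{B_t}g_t(\Theta)]}+\sqrt{\delta T\sum_t\mathbb E[\Delta_t^2]}.$$

The last sum is at most $\Gamma\,\mathrm I\le\Gamma U_\delta$. The first sum equals $\mathbb E[\imath-\imath_\tau]$. Choose $Z$ with $\mathbf 1_{B_T}\le Z\le1$ and $\mathbb E[Z]=\delta$. Since $\imath-\imath_\tau$ vanishes outside $B_T$,
$$\mathbb E[\imath-\imath_\tau]=\mathbb E[Z(\imath-\imath_\tau)]\le\delta\big(\mathrm I_\delta+\mathrm{CVaR}_\delta(-\imath_\tau)\big)\le\delta U_\delta.$$
The last step uses (P3) and $\mathbb E[e^{-\imath_\tau}]\le1$, which holds by optional stopping. This proves (2).

Now put $\delta_i=4^i\delta$, let $j\ge0$ satisfy $\delta_j\in(1/4,1]$, and write $x_i=\mathrm{CVaR}_{\delta_i}(S)$. By (P1), claim (2) applies to the pair $(x_{i+1},\delta_{i+1})$ for $i<j$. With (P2), this gives
$$x_i\le x_{i+1}+2\kappa\sqrt{TU_\delta/\delta_i}.$$
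At the last level,
$$x_j\le\mathbb E[S]/\delta_j\le\sqrt{\Gamma T\,\mathrm I}/\delta_j\le2\kappa\sqrt{TU_\delta/\delta_j}.$$
Summing the geometric series yields $x_0\le4\kappa\sqrt{TU_\delta/\delta}$. Finally, (P4) and Lemma 1(iii) give
$$\mathrm{CVaR}_\delta(\mathsf{Reg}-S)\le2\sigma\sqrt{T(1-\delta)/\delta}\le2\sigma\sqrt{TU_\delta/\delta},$$
and subadditivity completes the proof. ∎

Three comments relate Theorem 1 to (1).

- Since $\mathrm I_1=\mathrm I$, the case $\delta=1$ is (1) with $8\sqrt\Gamma+18\sigma$ in place of $\sqrt\Gamma$. This changes only a constant factor for the values of $\Gamma$ obtained in [1].
- If $|\mathcal O|\le N$, then $e^{\imath}\le1/\mathbb P_\Theta(\Theta)$, so (P3) gives $\mathrm I_\delta\le\log(N/\delta)$. By Theorem 3 below, the resulting bound is optimal for $K$ actions when $N\ge\max\{K^2,1/\delta\}$ and $T$ is large.
- The quantity $\mathrm I_\delta$ cannot be replaced by $\mathrm I$. For $K=2$ and $N\ge1/\delta$, the problem of Theorem 3(a) has $\Gamma\le2$ and $\mathrm I\le\mathrm H(\Theta)\le20\,\delta\log N$. For large $T$, its regret is at least $c\sqrt{\Gamma T\,\mathrm I}/\delta$ with probability $\delta$.

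### B. Bounding the lifted information ratio

**Assumption 3 (Dimension).** The set $\mathcal A$ is finite. For each $x$, the vectors $\mu(\theta,x,\cdot)$, $\theta\in\mathcal O$, span a space of dimension at most $d$, where $d\ge1$.

For finite $\mathcal A$, this always holds with $d=|\mathcal A|$. It also holds when the mean rewards are linear in a $d$-dimensional parameter. The next lemma is a pointwise form of the decoupling arguments in [4], [16].

**Lemma 3.** *Under Assumption 3, there are $\mathcal G_t$-measurable variables $\ell_t\ge0$ such that, almost surely,*
$$u_{t,\Theta}(A_t^\star)^2\le\ell_t\|u_{t,\Theta}\|_t^2,\qquad\mathbb E_t[\ell_t]\le d,\qquad\ell_t\le1/\pi_t(A_t^\star).$$
*If Assumption 1 also holds, then Assumption 2 holds with $\Gamma=4\sigma^2d$.*

### C. Sharp bounds for finite parameter spaces

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $N\ge\max\{|\mathcal O|,d\}$, and put $\Lambda=d\log(eN/d)$. For every prior, every $T\ge1$ and every $\delta\in(0,1]$:*

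*(a) $\mathrm{CVaR}_\delta(\mathsf{Reg})\le C\sigma\sqrt{\Lambda T/\delta}$.*

*(b) $\mathbb E[\mathsf{Reg}^2]\le C\sigma^2T\big(\Lambda+d\log\log(eT)\big)$.*

To remove the $\log(1/\delta)$ term, we count only the information gathered while the true parameter has small posterior mass:
$$J(\gamma)=\sum_{t=1}^Th_t(\Theta)\,\mathbf 1\{q_t(\Theta)\le\gamma\}.$$
The next lemma rests on a square-root variant of the inverse-posterior martingale of [8].

**Lemma 4.** *If $|\mathcal O|\le N$, then $\mathbb E[(J(\gamma)-y)_+]\le2N\gamma e^{-y/2}$ for all $\gamma>0$ and $y\ge0$.*

*Proof of Theorem 2:* Let $\lambda_t=\max\{1,\ell_t\}$. Since $\pi_t(A_t^\star)\ge q_t(\Theta)$, we have $\lambda_t\le1/q_t(\Theta)$. We also have $\mathbb E_t[\lambda_t]\le2d$. Define
$$V=\sum_t\lambda_t,\qquad D=\sum_t\sqrt{\lambda_th_t(\Theta)},\qquad Y=\sum_t\Delta_t+\mathsf{Reg}-S.$$
Then $V\ge T$ and $\mathbb E[V]\le2dT$. Lemmata 1 and 3 give
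$$\mathsf{Reg}\le6\sigma D+Y.\tag{3}$$

*Step 1: a pathwise bound on $D$.* Let $\bar J(\gamma)=\sum_{j\ge0}2^{-j-1}J(4^j\gamma)$. Apply Lemma 4 to $J(4^j\gamma)$ at level $y+3j$. Since $4e^{-3/2}\le1$ and $\sum_j2^{-j-1}3j=3$, convexity gives
$$\mathbb E[(\bar J(\gamma)-y-3)_+]\le2N\gamma e^{-y/2}.\tag{4}$$

Suppose that $V\le v$ and let $\gamma=T/v$. By Cauchy–Schwarz, the rounds with $q_t(\Theta)\le\gamma$ contribute at most $\sqrt{vJ(\gamma)}$ to $D$. For $j\ge1$, the rounds with $4^{j-1}\gamma<q_t(\Theta)\le4^j\gamma$ have $\lambda_t\le4^{1-j}v/T$, so they contribute at most $2^{1-j}\sqrt{vJ(4^j\gamma)}$. Hence
$$D^2\le v\Big(\sum_{j\ge0}2^{1-j}\sqrt{J(4^j\gamma)}\Big)^2\le16\,v\,\bar J(T/v).$$
Put $\xi_v=v\,(\bar J(T/v)-y-3)_+$. For all fixed $v>0$ and $y\ge0$, we have shown that
$$D^2\le16v(y+3)+16\xi_v\ \text{ on }\{V\le v\},\qquad\mathbb E[\xi_v]\le2NTe^{-y/2}.\tag{5}$$

*Step 2: the term $Y$.* Lemmata 1(i) and 3 give $\Delta_t\le\sqrt8\,\sigma\,\mathbb E_t[\sqrt{\lambda_th_t(\Theta)}]$. Repeat the splitting of Step 1 with $\mathbb E_t$ in place of the sum over rounds, with $v=2d$ and $\gamma=1/(2d)$. This yields
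$$\Delta_t^2\le256\,\sigma^2d\sum_{j\ge0}2^{-j-1}\,\mathbb E_t\big[h_t(\Theta)\mathbf 1\{q_t(\Theta)\le4^j\gamma\}\big].$$
Sum over $t$ and use (4) with $y=2\log(N/d)$ to get $\sum_t\mathbb E[\Delta_t^2]\le256\sigma^2d(y+4)\le1024\sigma^2\Lambda$. Cauchy–Schwarz and Lemma 1(iii) now give
$$\|Y\|_2\le34\sigma\sqrt{\Lambda T}.\tag{6}$$

*Step 3: proof of (a).* In (5), take $y=2\log(N/d)$ and $v=4dT/\delta$. By Markov's inequality, each of $V$ and $\xi_v$ exceeds $v$ with probability at most $\delta/2$. Thus $D^2\le16v(y+4)\le256\Lambda T/\delta$ with probability at least $1-\delta$.

Since $\delta$ is arbitrary, $\mathbb P[D>x]\le256\Lambda T/x^2$ for all $x>0$. Property (P2) with $x=16\sqrt{\Lambda T/\delta}$ gives $\mathrm{CVaR}_\delta(D)\le32\sqrt{\Lambda T/\delta}$. Part (a) follows from (3), (6) and (P4).

*Step 4: proof of (b).* Let $m=\max\{1,\lceil\log_2T\rceil\}$, $y=2\log(mN/d)$, and $v_i=2^iT$ for $i\in[m]$. If $V\le T^2$, then $V\le v_i\le2V$ for some $i$. By (5),
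$$\mathbb E\big[D^2\mathbf 1\{V\le T^2\}\big]\le32(y+3)\mathbb E[V]+16\sum_{i=1}^m\mathbb E[\xi_{v_i}]\le64\,dT(y+4).$$
If $V>T^2$, then $\mathsf{Reg}^2\le16\sigma^2T^2\le16\sigma^2V$, so this event contributes at most $32\sigma^2dT$. Part (b) follows from (3), (6) and $m\le2\log(eT)$. ∎

Neither bound can be improved by more than a constant factor.

**Theorem 3.** *Let $N\ge K\ge2$ and $\Lambda=K\log(eN/K)$. There are universal constants $c,T_0>0$ such that the following hold, with $K$ actions and Bernoulli rewards.*

*(a) For all $T\ge1$ and $0<\delta\le1/20$, there is a problem with i.i.d. contexts and at most $N$ parameters on which TS satisfies*
$$\mathbb P\big[\mathsf{Reg}\ge c\min\{T,\sqrt{\Lambda T/\delta}\}\big]\ge\delta.$$

*(b) For all $T\ge\max\{T_0,K^2\}$, there is a problem with adaptive contexts and $K$ parameters on which TS satisfies*
$$\mathbb E[\mathsf{Reg}^2]\ge c\,KT\log\log T.$$

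The proof is in Appendix B.

## IV. Applications

### A. Unstructured bounded contextual bandits

For $K$ actions, $N$ parameters and rewards in $[0,1]$, the bound $\mathbb E[\mathsf{Reg}]\le\sqrt{KT\log N/2}$ follows from [1, Corollary 1]. The rate $\sqrt{KT\log(N/K)}$ for the mean is familiar from bandits with expert advice [17]–[19]. Theorems 2 and 3 determine the worst case of TS at every confidence level and for every moment.

**Corollary 1.** *Let $N\ge K\ge2$ and $\Lambda=K\log(eN/K)$. Take suprema over all problems with $K$ actions, at most $N$ parameters, rewards in $[0,1]$ and adaptive contexts. For all $T\ge1$ and $\delta\in(0,1]$,*
$$\sup\ \mathrm{CVaR}_\delta(\mathsf{Reg})\asymp\min\{T,\sqrt{\Lambda T/\delta}\}$$
*up to universal constants. If $T\ge\max\{T_0,K^2,20\Lambda\}$, then, up to constants depending only on $s$,*
$$\sup\ \mathbb E[\mathsf{Reg}^s]\asymp\begin{cases}(\Lambda T)^{s/2},&0<s<2,\\ T(\Lambda+K\log\log T),&s=2,\\ \Lambda T^{s-1},&s>2.\end{cases}$$
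*All of these statements, except the case $s=2$, also hold when the contexts are required to be i.i.d.*

*Proof:* The upper bounds follow from Theorem 2, from $\mathsf{Reg}\le T$, and from integrating $\mathbb P[\mathsf{Reg}>x]\le C\Lambda T/x^2$.

Theorem 3(a) gives the lower bound on $\mathrm{CVaR}_\delta$ for $\delta\le1/20$. Applied at level $1/20$, it also bounds the mean from below, which covers larger $\delta$. The same application gives the case $s<2$ and the term $\Lambda T$ for $s=2$. Theorem 3(b) gives the other term for $s=2$. For $s>2$, apply Theorem 3(a) with $\delta=\Lambda/T$. ∎

For example, for a small constant $c$ and $T\ge20\Lambda$, the worst-case probability that the regret reaches $cT$ has order $\Lambda/T$. Bound (1) gives only $O(\sqrt{K\log N/T})$.

### B. Structured contextual bandits

Consider the Lipschitz log-likelihood condition of [1, Assumption 2]. That is, there are variables $C_t\ge0$ with $\mathbb E[C_t]\le\bar C$ such that, almost surely and for all $\theta,\theta'$,
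$$\big|\log f_{\theta,X_t,\hat A_t}(R_t)-\log f_{\theta',X_t,\hat A_t}(R_t)\big|\le C_t\|\theta-\theta'\|.$$

**Corollary 2.** *Let this condition and Assumptions 1 and 3 hold, with $\mathcal O$ contained in a ball of radius $W$ in $\mathbb R^p$. Then*
$$\mathrm{CVaR}_\delta(\mathsf{Reg})\le34\sigma\sqrt{\frac{dT}{\delta}\Big(p\log\Big(1+\frac{2W\bar CT}{p\,\delta}\Big)+2p+2\log\frac1\delta\Big)}.$$

*Proof:* Partition $\mathcal O$ into $n\le(1+2W/\varepsilon)^p$ cells of diameter at most $2\varepsilon$, and let $E$ be the cell containing $\Theta$. Restricting the marginal likelihood to $E$ gives
$$\imath\le-\log\mathbb P_\Theta(E)+2\varepsilon\sum_tC_t.$$
Properties (P2) and (P3) yield $\mathrm I_\delta\le\log(n/\delta)+2\varepsilon\bar CT/\delta$. Take $\varepsilon=p\delta/(\bar CT)$ and apply Theorem 1 with $\Gamma=4\sigma^2d$. ∎

This covers logistic Bernoulli rewards with Lipschitz logits. It also covers Laplace noise around a bounded Lipschitz mean, with no truncation, although such rewards are not sub-Gaussian.

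### C. Bounded linear contextual bandits

**Corollary 3.** *Let $\mathcal A$ be finite, let the rewards lie in $[0,1]$, and let $\mu(\theta,x,a)=\langle\theta,\phi(x,a)\rangle$ with $\mathcal O\subset\mathbb R^d$. If $N\ge\max\{|\mathcal O|,d\}$, then with probability at least $1-\delta$,*
$$\mathsf{Reg}\le C\sqrt{dT\log(eN/d)/\delta}.$$

*Proof:* Apply Theorem 2(a) and (P1). ∎

## V. Conclusion

Theorem 1 shows that a bounded lifted information ratio controls the whole distribution of the TS regret, with the upper tail of the information density taking the role of the mutual information. For finitely many actions and parameters, Theorems 2 and 3 give the exact worst-case order of the tail and of all moments. The factor $1/\sqrt\delta$ is therefore a property of TS itself.

The lower bound with $\log\log T$ uses adaptive contexts. We do not know whether this term is needed for i.i.d. contexts. Assumption 1 also forces each mean reward to have a bounded range over $\mathcal O$, so priors with unbounded means are not covered.

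## Appendix A: Proofs of lemmata

*Proof of Lemma 1:* (i) Let $\nu,\nu'$ be two mixtures at the same $(x,a)$, with densities $f,f'$, and let $m$ be the mean of $(\nu+\nu')/2$. The difference of their means is
$$\int(r-m)\big(\sqrt f-\sqrt{f'}\big)\big(\sqrt f+\sqrt{f'}\big).$$
By Cauchy–Schwarz, its square is at most
$$2h(\nu,\nu')\cdot2\int(r-m)^2(f+f')\le8\sigma^2h(\nu,\nu').$$
Jensen's inequality gives $D_{\rm KL}\ge-2\log(1-h)\ge2h$. Averaging over $a\sim\pi_t$ proves (i).

(ii) With $a_\theta=\psi^\star(X_t,\theta)$,
$$r_t(\theta)=u_{t,\theta}(a_\theta)-\pi_tu_{t,\theta}+\big(\bar\mu_t(a_\theta)-\pi_t\bar\mu_t\big).$$
We have $-\pi_tu_{t,\theta}\le\|u_{t,\theta}\|_t$. Every action $a$ satisfies $\bar\mu_t(a)\le\mathbb E_t[\mu(\Theta,X_t,A_t^\star)]=\pi_t\bar\mu_t+\Delta_t$, which bounds the last term.

(iii) An equal mixture of two laws has variance at least a quarter of the squared difference of their means. Hence $|\mu(\theta,x,a)-\mu(\theta',x,a)|\le2\sigma$. Since $\hat A_t$ is optimal for $\hat\Theta_t$, each summand of $\mathsf{Reg}$ lies in $[0,4\sigma]$. Its mean given $\mathcal G_t$ is $r_t(\Theta)$. Thus $\mathsf{Reg}-S$ is a sum of $T$ martingale differences, each of variance at most $4\sigma^2$. ∎

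*Proof of Lemma 2:* Given $\mathcal F_t$, the event $B$ has the form $\{\Theta\in E\}$. Let $w=q_t(E)$, which we may assume positive, and let $q'=q_t(\cdot\mid E)$. Denote by $\pi'$, $\nu'_a$ and $\Delta'$ the action law, the predictive laws and the one-round regret of TS with posterior $q'$. Then $w\pi'\le\pi_t$.

Put $G=\mathbb E_t[\mathbf 1_Bg_t(\Theta)]=w\int g_t\,dq'$. Integrating Lemma 1(ii) over $E$ gives
$$\mathbb E_t[\mathbf 1_Br_t(\Theta)]\le w\Delta'+w\int\pi'u_{t,\theta}\,q'(d\theta)+w\int\|u_{t,\theta}\|_t\,q'(d\theta)+w\Delta_t.$$

The mixture $\nu'_a$ minimizes $\nu\mapsto\int D_{\rm KL}(\nu_{\theta,X_t,a}\|\nu)\,q'(d\theta)$. Assumption 2 for $q'$ therefore implies
$$(\Delta')^2\le\Gamma\iint D_{\rm KL}(\nu_{\theta,X_t,a}\|\bar\nu_{t,a})\,\pi'(da)\,q'(d\theta)\le\frac{\Gamma G}{w^2}.$$
So the first term is at most $\sqrt{\Gamma G}$.

Both $\pi'u_{t,\theta}$ and $\|u_{t,\theta}\|_t$ are at most $\|u_{t,\theta}\|_t/\sqrt w\le2\sigma\sqrt{g_t(\theta)/w}$. By Jensen's inequality, the second and third terms are each at most $2\sigma\sqrt G$. ∎

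*Proof of Lemma 3:* Restrict the space in Assumption 3 to the support of $\pi_t$. Let $(e_j)$ be an orthonormal basis of this restriction in $L^2(\pi_t)$. Put $\ell(a)=\sum_je_j(a)^2$ and $\ell_t=\ell(A_t^\star)$.

Each $u_{t,\theta}$ lies in this space, so Cauchy–Schwarz gives the first inequality. The second follows from $\pi_t\ell\le d$. For the third, the function $u=\sum_je_j(a)e_j$ has $u(a)=\|u\|_t^2=\ell(a)$, so $\pi_t(a)\ell(a)^2\le\ell(a)$.

Finally, Cauchy–Schwarz and Lemma 1(i) give
$$\Delta_t^2\le\mathbb E_t[\ell_t]\;\mathbb E_t\big[\|u_{t,\Theta}\|_t^2\big]\le4\sigma^2d\;\mathbb E_t[g_t(\Theta)].$$
The argument applies to any posterior and any context. ∎

*Proof of Lemma 4:* Fix $\theta$ with positive prior mass, and write $\mathbb E^\theta$ for conditioning on $\Theta=\theta$. Bayes' rule gives
$$\mathbb E^\theta\big[q_{t+1}(\theta)^{-1/2}\mid\mathcal F_t\big]=q_t(\theta)^{-1/2}\big(1-h_t(\theta)\big).$$
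Let $Q_t=1+\sqrt{\gamma/q_t(\theta)}$ and $j_t=h_t(\theta)\mathbf 1\{q_t(\theta)\le\gamma\}$. If $q_t(\theta)\le\gamma$, then $Q_t-1\ge Q_t/2$. In all cases, therefore,
$$\mathbb E^\theta[Q_{t+1}\mid\mathcal F_t]=Q_t-(Q_t-1)h_t(\theta)\le Q_te^{-j_t/2}.$$
Thus $Q_t\exp(\frac12\sum_{s<t}j_s)$ is a supermartingale.

Let $\tau$ be the first $t$ with $q_t(\theta)\le\gamma$. The terms $j_s$ vanish before $\tau$, and $Q_{T+1}\ge1$. Optional stopping gives
$$\mathbb E^\theta\big[e^{J(\gamma)/2}-1\big]\le\mathbb E^\theta\Big[\mathbf 1\{\tau\le T\}\sqrt{\gamma/q_\tau(\theta)}\Big].$$
Multiply by $\mathbb P_\Theta(\theta)$ and use $\mathbb P[\Theta=\theta\mid\mathcal F_\tau]=q_\tau(\theta)$. The right side becomes $\mathbb E[\mathbf 1\{\tau\le T\}\sqrt{\gamma q_\tau(\theta)}]\le\gamma$. Summing over $\theta$ yields $\mathbb E[e^{J(\gamma)/2}-1]\le N\gamma$. The claim follows from $(z-y)_+\le2e^{-y/2}(e^{z/2}-1)$, valid for $z,y\ge0$. ∎

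## Appendix B: Proof of Theorem 3

Let $k=K-1$ and $\mathcal A=\{0,\dots,k\}$. Rewards are Bernoulli, with mean $1/2$ unless stated otherwise. Under a null parameter $\theta_0$ all means equal $1/2$, and $\psi^\star(\cdot,\theta_0)=0$. We write $\mathbb P^0,\mathbb E^0$ for conditioning on $\Theta=\theta_0$.

### A. The tail

The construction adapts the batches of experts in [18], [19], placing them in a set of small prior mass as in [8]. Let
$$\alpha=10\delta\le\frac12,\qquad n=\Big\lfloor\frac{N-1}k\Big\rfloor,\qquad\varepsilon^2=\min\Big\{\frac1{16},\ \frac{k\log(1+n/24)}{6\alpha T}\Big\}.$$
The null has mass $1-\alpha$, and each pair $(b,v)\in[k]\times[n]$ is a parameter of mass $\alpha/(kn)$. Contexts are uniform on $\{\pm1\}^n$. Under $(b,v)$, action $b$ has mean $1/2+\varepsilon x_v$. The optimal rule selects $b$ if $x_v=1$, and $0$ otherwise.

Fix $b$, and let $\mathbb P^b$ denote conditioning on $\Theta\in\{b\}\times[n]$. Let $Z_t(v)$ be the likelihood ratio of $(b,v)$ to $\theta_0$ for $\hat H^t$, and let $\bar Z_t=\frac1n\sum_vZ_t(v)$. Let $\rho$ be the first $t\le T$ with $\bar Z_t\ge3/2$, or $T+1$ if there is none. For $t<\rho$,
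$$p_t:=q_t(\{b\}\times[n])\le\frac{3\alpha/(2k)}{3\alpha/(2k)+1/2}\le\min\Big\{\frac{3\alpha}k,\frac35\Big\}.$$

Given the context $x$, TS plays $b$ with probability $\sum_wq_t(b,w)(1+x_w)/2$. When it does, $Z_t(v)$ is multiplied by $1+2\varepsilon x_v(2R_t-1)$. For uniform $x$, the mean of $x_vx_{v'}(1+x_w)$ is $\mathbf 1\{v=v'\}$. Therefore
$$\mathbb E^0[Z_{t+1}(v)Z_{t+1}(v')\mid\hat H^t]=Z_t(v)Z_t(v')\big(1+2\varepsilon^2p_t\mathbf 1\{v=v'\}\big).$$
It follows that
$$\mathbb E^0[(\bar Z_\rho-1)^2]\le\frac{e^{6\varepsilon^2\alpha T/k}-1}{n}\le\frac1{24}.$$
Since $z\le6(z-1)^2$ for $z\ge3/2$, we obtain $\mathbb P^b[\rho\le T]=\mathbb E^0[\bar Z_\rho\mathbf 1\{\rho\le T\}]\le1/4$.

In each round, the event $\{A_t^\star=b\ne\hat A_t\}$ thus has $\mathbb P^b$-probability at least $\frac34\cdot\frac12\cdot\frac25=\frac3{20}$. The number of such rounds is at most $T$, so it is at least $T/20$ with probability at least $1/10$. Each such round costs $\varepsilon$. Summing over $b$,
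$$\mathbb P[\mathsf{Reg}\ge\varepsilon T/20]\ge\alpha/10=\delta.$$
Finally, $k\ge K/2$ and $1+n\ge\max\{2,N/K\}$, so $k\log(1+n/24)\ge\frac k{24}\log(1+n)\ge c\Lambda$. ∎

### B. The second moment

The contexts will make the posterior odds of each parameter perform a sequence of random walks at decreasing scales. Under the null each walk is short, so many fit in the horizon. Each scale contributes the same amount to the second moment.

*Construction.* Let $M=\lfloor\log T\rfloor\ge16$ and $L=\lfloor M/(2\log M)\rfloor$. For $0\le i<L$, put
$$z_i=\frac{4^{-i}}{Mk},\qquad\eta_i=2^i\eta_0,\qquad n=\frac1{z_i\eta_i^2}.$$
The number $n$ does not depend on $i$. Choose $\eta_0$ to be an integer power of $2$ such that $T/(64M)<n\le T/(16M)$. Since $4^L\le T^{1/4}$ and $k\le\sqrt T$, we have $\eta_i^2\le64M^2T^{-1/4}$. Hence all $\eta_i\le1/8$ when $T_0$ is large.

The parameters are $\theta_0,\dots,\theta_k$, and each $\theta_b$ with $b\ge1$ has prior odds $z_0$ against $\theta_0$. A context is a vector $(\varepsilon_1,\dots,\varepsilon_k)\in[0,1/4]^k$. Under $\theta_b$, action $b$ has mean $1/2+\varepsilon_b$, and $\psi^\star(\cdot,\theta_b)=b$. We let the interaction continue after round $T$, but count regret only up to $T$.

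For each $b$ in parallel, the contexts run *attempts* $i=0,1,\dots,L-1$. During attempt $i$, put
$$y_t=\frac{q_t(\theta_b)}{z_i\,q_t(\theta_0)},\qquad\varepsilon_{t,b}=\frac{\eta_i}{2y_t}.$$
The attempt starts at $y_t=1$. Playing $b$ multiplies $y_t$ by $1\pm2\varepsilon_{t,b}$, which moves it by exactly $\pm\eta_i$. Other actions leave it unchanged.

The attempt *succeeds* when $y_t$ hits $M$. It *fails* when $y_t$ hits $1/4$, and then the next attempt starts. Both boundaries are multiples of $\eta_i$, so there is no overshoot. After a success or $L$ failures, $\varepsilon_{t,b}=0$ forever.

All odds against $\theta_0$ stay at most $Mz_0=1/k$, so $q_t(\theta_0)\ge1/2$. During attempt $i$, the probability $p_t=q_t(\theta_b)$ of playing $b$ therefore satisfies
$$p_t\le\frac12,\qquad\frac1{2n}\le\frac{p_t\eta_i^2}{y_t}\le\frac1n.\tag{7}$$
The estimates below for a single attempt are conditional on the history at its start.

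*Reaching an attempt.* Under $\mathbb P^0$, the process $y_t$ is a martingale, so an attempt succeeds with probability at most $1/M$. By (7) and the inequality $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$, the drift of $y_t\log y_t$ is at least $p_t\eta_i^2/(2y_t)\ge1/(4n)$ per round. Since $y_t\log y_t\le y_t\log M$, optional stopping bounds the expected duration by $4n\log M$.

Let $F_i$ be the event that attempt $i$ starts after at most $T/2$ rounds. A union bound and Markov's inequality give
$$\mathbb P^0[F_i]\ge1-\frac LM-\frac{8Ln\log M}T\ge\frac12.$$
The posterior odds equal $z_i$ when the attempt starts. A change of measure gives
$$\mathbb P[\Theta=\theta_b,\,F_i]=\mathbb P_\Theta(\theta_0)\,z_i\,\mathbb P^0[F_i]\ge z_i/4.\tag{8}$$

*Regret during an attempt.* Given $\Theta=\theta_b$, a move equals $\pm\eta_i$ with probability $(1\pm\eta_i/y_t)/2$. This has three consequences.

1. The process $1/y_t$ is a martingale, so the attempt fails with probability at most $1/4$.
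2. The drift of $y_t$ is $p_t\eta_i^2/y_t\ge1/(2n)$. The expected duration is thus at most $2nM$, and the duration exceeds $T/2$ with probability at most $1/4$.
3. We have $r_t(\theta_b)=(1-p_t)\varepsilon_{t,b}\ge\eta_i/(4y_t)$. By (7), the relative drift of $y_t$ satisfies $p_t\eta_i^2/y_t^2\le4\sqrt{z_i/n}\;r_t(\theta_b)$. Hence
$$y_t\exp\Big(-4\sqrt{z_i/n}\sum_{s<t}r_s(\theta_b)\Big),$$
with the sum over rounds of this attempt, is a supermartingale starting at $1$. Its final value exceeds $\sqrt M$ with probability at most $M^{-1/2}\le1/4$.

Thus, given $\Theta=\theta_b$ and $F_i$, with probability at least $1/4$ attempt $i$ succeeds within the horizon and
$$S\ge\tfrac18\sqrt{n/z_i}\,\log M.$$
These events are disjoint for different pairs $(b,i)$. By (8),
$$\mathbb E[S^2]\ge\sum_{b=1}^k\sum_{i=0}^{L-1}\frac{z_i}{16}\cdot\frac{n\log^2M}{64\,z_i}=\frac{kLn\log^2M}{1024}\ge2^{-18}\,kT\log M,$$
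where we used $L\ge M/(4\log M)$ and $n>T/(64M)$. Lemma 1(iii) gives $\|\mathsf{Reg}\|_2\ge\|S\|_2-\sqrt T$. Since $M=\lfloor\log T\rfloor$ and $k\ge K/2$, the claim follows for a large enough $T_0$. ∎
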